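\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\DeclareMathOperator{\erfc}{erfc}
\DeclareMathOperator{\sign}{sign}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{A Short Proof of Heavy Tails for Tail Transform Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
    A tail transform flow (TTF) is a normalizing flow whose last layer turns Gaussian tails into heavy ones.
    Hickling and Prangle showed that a layer with parameter $\lambda$ sends $\mathcal{N}(\mu,\sigma^2)$ tails
    to the Fr\'echet domain of attraction with shape $\lambda\sigma^2$.
    Their proof rests on a refined expansion of the normal quantile function and on results about regular variation.
    We give a proof which needs neither.
    It compares the output density with its own tail probability, and uses only elementary calculus.
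    We also correct the generalized Pareto scale produced by $\mathcal{N}(0,1)$ tails, which is $2^{-\lambda}$.
\end{abstract}

\noindent\textbf{Keywords:} normalizing flows, heavy tails, hazard rate, Mills' ratio

\section{Introduction} \label{sec:intro}

Normalizing flows (NFs) generate samples by passing simple noise, usually Gaussian, through a learned invertible map.
When the map is Lipschitz, Gaussian noise can only give light tailed output \citep{jaini_2020}.
The \textbf{tail transform flow} (TTF) of \citet{hickling_2024} escapes this restriction by appending a non-Lipschitz layer.
Up to location and scale, this layer acts on the upper tail by
\begin{equation} \label{eq:S}
    S(z;\lambda) = \frac{1}{\lambda}\left[\erfc(z/\sqrt{2})^{-\lambda} - 1\right], \qquad \lambda > 0.
\end{equation}

The main theorem of that paper identifies the tail of $X = S(Z;\lambda)$
when the density of $Z$ is asymptotically Gaussian, with any mean and variance.
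The obstacle is that the density of $X$ at $x$ involves $z = S^{-1}(x;\lambda)$, which has no elementary formula.
Since $z^2$ appears in an exponent, the original proof has to find it to within an additive $o(1)$.

We avoid solving for $z$.
In the ratio of the density of $X$ to its tail probability, $z$ cancels to leading order,
and this ratio is enough to determine the shape of the tail.

This note contributes the following:
\begin{itemize}
    \item A short, self-contained proof of both statements of the theorem, under the original hypotheses.
    \item A correction to the scale constant in the second statement, with a proof that no other value is possible.
\end{itemize}

After a review of earlier work, Section \ref{sec:background} fixes definitions.
Section \ref{sec:theory} states the theorem and explains the method, and Section \ref{sec:conclusion} discusses its scope.
The whole proof is Appendix \ref{app:proof}.
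Appendix \ref{app:variations} records two consequences.

\subsection{Related Work} \label{sec:related}

\subsubsection{Tail Transformations}

The closest work is Appendix C.3 of \citet{hickling_2024}.
It starts from an expansion of the normal quantile function with an error bound, due to \citet{fung_2018},
and derives expansions of both $z$ and $z^2$.
These are substituted into the density of $X$, the leftover factor is checked to be slowly varying,
and two results on regular variation finish the argument.
We keep their change of variables, which is all that the standard normal case requires, and replace the remaining steps.

Later, \citet{han_2025} apply TTF layers to the components of a mixture,
and \citet{pachebat_2026} studies a logarithmic alternative for flow matching.
We are not aware of a later proof of the TTF theorem.

\subsubsection{Functions of a Gaussian Variable}

\citet{mazur_2015} describe a class of functions $f$ which map a standard normal variable into the Fr\'echet domain of attraction,
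and \citet{troshin_2022} gives necessary and sufficient conditions.
These criteria suggest a second route to the domain of attraction statement.
One would verify a criterion for $f(t) = S(\mu + \sigma t;\lambda)$, which takes a Gaussian tail estimate,
and then pass from Gaussian to asymptotically Gaussian input.
Our proof needs only the first order tail estimate, with no general criterion and no transfer step.

\subsubsection{Classical Tools}

Both of our tools are classical, and what we add is their use on this theorem.
Lemma \ref{lem:mills} is the leading term of the ratio named after \citet{mills_1926}.
We prove it by differentiating the proposed answer, as in \citet[Chapter VII]{feller_1968}.
Reading the shape of a tail from its hazard rate is the idea behind the sufficient condition of \citet{vonmises_1936};
see also \citet[Section 3.3]{embrechts_1997}.
We prove what we use of each, so the citations are for credit only.

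\section{Background} \label{sec:background}

\subsection{Notation}

We write $f \sim g$ when $f/g \to 1$ as the argument tends to $+\infty$.
The $\mathcal{N}(\mu,\sigma^2)$ density is $p_N(z;\mu,\sigma^2)$.
We set $\phi(z) = p_N(z;0,1)$ and $\bar\Phi(z) = \int_z^\infty \phi(t)\,dt$,
so that $\erfc(z/\sqrt2) = 2\bar\Phi(z)$.
A random variable $X$ with density $q$ has \textbf{hazard rate} $r_X(x) = q(x)/\Pr(X>x)$.

\subsection{Extreme Value Theory}

The \textbf{generalized Pareto distribution} (GPD) with shape $\xi>0$ and scale $\beta>0$
has tail probability $(1+\xi x/\beta)^{-1/\xi}$ for $x \geq 0$.
Its density is
\begin{equation} \label{eq:gpd}
    q_{GPD}(x;\xi,\beta) = \frac{1}{\beta}(1+\xi x/\beta)^{-1-1/\xi} \sim \beta^{1/\xi}(\xi x)^{-1-1/\xi}.
\end{equation}
Like \citet{hickling_2024}, we define the domain of attraction through excesses over a high threshold \citep{pickands_1975}.

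\begin{definition} \label{def:frechet}
    A random variable $X$, unbounded above, is in the \textbf{Fr\'echet domain of attraction} with shape $\xi>0$
    if there is a positive function $h$ such that, for every $y \geq 0$,
    \[
        \lim_{u\to\infty} \Pr\left(\frac{X-u}{h(u)} > y \,\middle|\, X>u\right) = (1+\xi y)^{-1/\xi}.
    \]
\end{definition}

\section{Methods and Theory} \label{sec:theory}

\subsection{TTF Tails}

Formula \eqref{eq:S} defines a smooth function on all of $\mathbb{R}$.
It has positive derivative, vanishes at zero and tends to infinity with $z$.
In particular, negative inputs have no effect on the upper tail of the output.

\begin{theorem}[\citealp{hickling_2024}, with corrected scale] \label{thm:ttf}
    Fix $\lambda>0$, $\mu\in\mathbb{R}$ and $\sigma>0$.
    Suppose $Z$ has a density $p(z) \sim p_N(z;\mu,\sigma^2)$,
    and let $q$ be the density of $X = S(Z;\lambda)$ given by change of variables.
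    \begin{enumerate}
        \item $X$ is in the Fr\'echet domain of attraction with shape $\xi = \lambda\sigma^2$.
        \item If $\mu=0$ and $\sigma=1$, then $q(x) \sim q_{GPD}(x;\lambda,\beta)$ for $\beta = 2^{-\lambda}$,
              and for no other $\beta$.
    \end{enumerate}
\end{theorem}

No continuity or monotonicity of $p$ is assumed.

\subsection{Method of Proof}

The relation $x = S(z;\lambda)$ can be written as
\begin{equation} \label{eq:implicit}
    2\bar\Phi(z) = (1+\lambda x)^{-1/\lambda}.
\end{equation}
Differentiating it gives an exact identity between hazard rates,
\[
    (1+\lambda x)\, r_X(x) = \frac{r_Z(z)}{r_N(z)},
\]
where $N$ is standard normal.
On the right, the numerator is asymptotic to $z/\sigma^2$ and the denominator to $z$.
So $r_X(x) \sim 1/(\lambda\sigma^2 x)$, and one integration gives the limit in Definition \ref{def:frechet}.
The only thing we need to know about the size of $z$ is that it tends to infinity.
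Appendix \ref{app:proof} carries this out.

\subsection{The Scale Constant}

\citet{hickling_2024} give the scale in statement 2 as $2^{1/(2+1/\lambda)}$.
This exceeds one, so it never equals $2^{-\lambda}$.
The cause is a slip in their lemma on GPD scaling,
where the factor $\beta^{1/\xi}$ in \eqref{eq:gpd} appears as $\beta^{-2-1/\xi}$.
The shape parameter is unaffected.

As a check, take $\lambda=1$ and $Z$ standard normal.
Then \eqref{eq:implicit} gives $\Pr(X>x) = 1/(2+2x)$ for $x \geq 0$.
A GPD with shape one has tail probability $\beta/(\beta+x)$,
and these agree asymptotically for $\beta = 1/2$ but not for $\beta = 2^{1/3}$.

\section{Conclusion} \label{sec:conclusion}

The TTF theorem follows from a change of variables, the leading term of Mills' ratio, and the integral of $1/x$.
The quantile expansion, the expansions of $z$ and $z^2$, the slow variation check
and the cited results on regular variation can all be dropped.
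The argument also explains why the output shape depends on $\sigma$ but not on $\mu$:
only $\sigma$ enters the leading term of the input's hazard rate.

\subsection{Limitations and Future Work}

For general $\mu$ and $\sigma$, the longer calculation of \citet{hickling_2024}
also displays the form of the slowly varying factor in $q$.
That is not part of the theorem, and our argument does not compute it.
Like the original, our result is univariate.
Applying it to a marginal of a multivariate NF requires control of that marginal's tail before the final layer,
which we have not studied.

\appendix

\section{Asymptotic Results} \label{app:proof}

\subsection{Lemma}

One estimate serves both for the input $Z$ and for the Gaussian tail built into $S$.

\begin{lemma}[Mills' ratio] \label{lem:mills}
    If $Z$ has a density $p(z) \sim p_N(z;\mu,\sigma^2)$, then $\Pr(Z>z) \sim \sigma^2 p(z)/z$.
    In particular, $\bar\Phi(z)/\phi(z) \sim 1/z$.
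\end{lemma}

\begin{proof}
    The function $g(z) = \sigma^2 p_N(z;\mu,\sigma^2)/z$ tends to zero, and
    \[
        -g'(z) = \left(1 - \frac{\mu}{z} + \frac{\sigma^2}{z^2}\right) p_N(z;\mu,\sigma^2) \sim p(z).
    \]
    So, given $\epsilon>0$, for all large $z$ we have $-(1-\epsilon)g' \leq p \leq -(1+\epsilon)g'$ on $[z,\infty)$.
    Integrating over this interval gives $\Pr(Z>z) \sim g(z) \sim \sigma^2 p(z)/z$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:ttf}}

Write $x = S(z;\lambda)$.
Then $\Pr(X>x) = \Pr(Z>z)$, and $z\to\infty$ as $x\to\infty$.
Differentiating $2\bar\Phi(z) = (1+\lambda x)^{-1/\lambda}$ gives
\begin{equation} \label{eq:density}
    q(x) = p(z)\frac{dz}{dx}
    = \frac{p(z)}{2\phi(z)}(1+\lambda x)^{-1-1/\lambda}
    = \frac{p(z)}{1+\lambda x}\cdot\frac{\bar\Phi(z)}{\phi(z)}.
\end{equation}

\paragraph{Statement 1}
Apply Lemma \ref{lem:mills} to the last expression, first for $\bar\Phi/\phi$ and then for $p$:
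\begin{equation} \label{eq:hazard}
    q(x) \sim \frac{p(z)}{\lambda x z} \sim \frac{\Pr(Z>z)}{\lambda\sigma^2 x} = \frac{\Pr(X>x)}{\xi x}.
\end{equation}
The function $\Pr(X>x)$ is positive and absolutely continuous, with derivative $-q(x)$ almost everywhere.
Hence for fixed $k \geq 1$, as $u \to \infty$,
\begin{equation} \label{eq:ratio}
    \log\frac{\Pr(X>ku)}{\Pr(X>u)}
    = -\int_u^{ku}\frac{q(x)}{\Pr(X>x)}\,dx
    = -\int_u^{ku}\frac{1+o(1)}{\xi x}\,dx
    \to -\frac{\log k}{\xi}.
\end{equation}
Taking $k = 1+\xi y$ and exponentiating gives the limit in Definition \ref{def:frechet}, with $h(u) = \xi u$.

\paragraph{Statement 2}
Now $p \sim \phi$, so \eqref{eq:density} gives $q(x) \sim \frac12(\lambda x)^{-1-1/\lambda}$.
By \eqref{eq:gpd}, this is asymptotic to $q_{GPD}(x;\lambda,\beta)$ exactly when $\beta^{1/\lambda} = \frac12$,
that is, when $\beta = 2^{-\lambda}$. \qed

\paragraph{Remark}
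The original proof shows along the way that the density $q$ is regularly varying.
This is retained here: \eqref{eq:hazard} and \eqref{eq:ratio} give $q(ku)/q(u) \to k^{-1-1/\xi}$ for $k \geq 1$,
and taking reciprocals covers $0<k<1$.

\section{Variations} \label{app:variations}

Nothing in this appendix is needed for Theorem \ref{thm:ttf}.

\paragraph{Two Tailed Transformation}
The full TTF layer has a location $a$, a scale $b>0$ and a parameter for each tail:
\[
    R(z) = a + b\,s\,S(|z|;\lambda_s), \qquad s = \sign(z).
\]
For $u>0$, $R(Z)$ exceeds $a+bu$ exactly when $S(Z;\lambda_+)$ exceeds $u$, and its excess is $b$ times as large.
So statement 1 holds for $R(Z)$ with shape $\lambda_+\sigma^2$.
Above $a$, the density of $R(Z)$ is $q((x-a)/b)/b$, with $\lambda = \lambda_+$ in $q$.
By \eqref{eq:gpd}, the scale in statement 2 becomes $2^{-\lambda_+}b$.
For $z<0$ we have $-R(z) = -a + bS(-z;\lambda_-)$.
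So the corresponding results hold for the lower tail, with $\lambda_-$, whenever $-Z$ satisfies the hypothesis of the theorem.

\paragraph{Other Inputs}
The proof of statement 1 uses the hypothesis on $Z$ only through $r_Z(z) \sim z/\sigma^2$,
so it applies to every input with this property.
For example, take a univariate flow $Z = T(N)$, where $N$ is standard normal
and $T$ is an increasing diffeomorphism of $\mathbb{R}$ with $T'(t) \to \sigma > 0$ as $t \to \infty$.
Then $z = T(t) \sim \sigma t$, and Lemma \ref{lem:mills} gives
\[
    r_Z(z) = \frac{\phi(t)}{T'(t)\bar\Phi(t)} \sim \frac{t}{\sigma} \sim \frac{z}{\sigma^2}.
\]
Thus $S(T(N);\lambda)$ is in the Fr\'echet domain of attraction with shape $\lambda\sigma^2$,
whether or not the density of $T(N)$ is asymptotic to a Gaussian density.

\end{document}
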